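# The Continuous Time Inventory Routing Problem Is NEXP-Complete, Even with Out-and-Back Routes

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Continuous Time Inventory Routing Problem (CIRP), capacitated vehicles must supply customers with constant usage rates and finite tanks over a finite horizon. Lagos, Boland and Savelsbergh proved that the problem is strongly NP-hard when all routes are out-and-back (CIRP-OB), and solved it on partially constructed time-expanded networks. We determine its exact complexity. When all data, including the horizon and the fleet size, are written in binary, deciding feasibility of the CIRP-OB is complete for nondeterministic exponential time (NEXP), even for a fixed number of customers. It follows, without any unproved assumption, that the problem has no polynomial time algorithm and no exact mixed integer linear formulation that can be constructed in polynomial time. The proof uses the vehicles in transit as a memory. We also show that a single vehicle suffices for NEXP-completeness once a route may visit two customers. In that setting, some feasible instances require departure times with exponentially many digits.

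## 1 Introduction

Time-expanded networks are the standard way to turn a continuous time scheduling problem into an integer program. Their size grows with the numerical values of the data, so it is exponential in the length of the input. Dynamic Discretization Discovery (DDD), due to Boland et al. (2017), tries to build only a small part of the network. For service network design and for the traveling salesman problem with time windows, the large network is known to be avoidable in principle, because these problems also have compact formulations.

Lagos et al. (2020) brought this approach to the Continuous Time Inventory Routing Problem (CIRP). Lagos et al. (2022) then developed a full DDD algorithm for the case of out-and-back routes (CIRP-OB), which they chose for its lower complexity. They proved this case strongly NP-hard and proposed routes with two or three customers as the next one to study.

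This leaves a basic question. Is the exponential size of the model a feature of the method, or of the problem? NP-hardness does not tell us. Neither does the fact that a plan can contain exponentially many deliveries, since a long plan may have a short description.

We show that it is a feature of the problem. All results concern data written in binary. Specifically, we

- prove that feasibility of the CIRP-OB is NEXP-complete for a fixed number of customers, when the fleet size is part of the input;
- prove that feasibility of the CIRP is NEXP-complete for one vehicle and a fixed number of customers, both with at most two stops per route and with unrestricted routes;
- deduce unconditionally that neither problem has an exact mixed integer linear formulation constructible in polynomial time, and that neither has a pseudo-polynomial algorithm for a fixed number of customers unless EXP = NEXP; and
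- construct feasible one-vehicle, two-stop instances for which any uniform discretization containing a feasible plan is doubly exponentially fine.

The first result has a simple mechanism behind it. A vehicle sent to a distant customer one time unit early also returns one time unit early. Spare capacity at one moment can therefore be passed to a specific moment much later, and a large fleet can carry many such bits at once. The difficulty is that a distant customer must have a large tank, so its own constraints barely restrict the timing of its deliveries. We show that a regular pattern of short trips to other customers supplies the missing restriction.

Section 2 reviews related work, and Section 3 defines the problems and states the main theorems. Sections 4, 5 and 6 prove the theorem on out-and-back routes, passing from a periodic formula to a time indexed model and then to a continuous time instance. Section 7 treats one vehicle with two stops. Section 8 derives the consequences for exact methods, and Section 9 discusses limitations. Three routine proofs are in Appendix A.

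## 2 Literature Review

Inventory routing in continuous time goes back to Bell et al. (1983). Lagos et al. (2020) show that a feasible CIRP instance has a rational optimal solution. The hardness proof of Lagos et al. (2022) is a reduction from 3-PARTITION in which the number of customers grows. Baller et al. (2020) study the complexity of inventory routing when the routing itself is easy, and relate it to pinwheel scheduling.

The strongest related lower bounds that we know concern perpetual scheduling. Ho and Ouaknine (2015) prove that routing one vehicle under revisit deadlines is PSPACE-complete. Kleinberg and Mishra (2026) prove that pinwheel scheduling is NP-hard, and Fotakis et al. (2026) prove that it is PSPACE-complete. Both PSPACE-hardness proofs start from the periodic satisfiability problem of Orlin (1981), and Fotakis et al. use auxiliary jobs to impose a calendar on the remaining ones. We use both ideas. In those problems, however, a state has polynomially many bits, so they lie in PSPACE. Going further requires an exponentially large memory.

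Periodic specifications with offsets written in binary are a known source of NEXP-hardness (Marathe et al. 1998). We start from a tiling theorem of Gottesman and Irani (2013), which lets us fix the number of customers. Section 7 stores a Turing machine tape in real numbers, following Moore (1990) and Koiran et al. (1994). Brihaye et al. (2013) obtain NEXP-completeness for time-bounded reachability in a class of hybrid automata. All these models come with programmable logical rules. Our task is to obtain such rules from travel times, tanks and constant usage rates.

## 3 The Continuous Time Inventory Routing Problem

We use the model of Lagos et al. (2020, 2022). Customer $i\in N=\{1,\dots,n\}$ has usage rate $u_i>0$, storage capacity $C_i$ and initial inventory $I_i^0\le C_i$. There are $m$ vehicles of capacity $Q$, all of which are at the depot at times $0$ and $H$. Travel times between distinct locations are positive and symmetric, and $\tau_i$ is the travel time between the depot and $i$.

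A route starts and ends at the depot and delivers at most $Q$ in total. A vehicle may perform many routes. Loading and delivering take no time. A vehicle may wait at a customer and deliver several times during one visit, but two vehicles may not be at the same customer at the same moment. A plan is *feasible* if every inventory stays in $[0,C_i]$ throughout $[0,H]$.

In the CIRP-OB, each route visits one customer. We call such a route a *trip*, and call $2\tau_i$ its *length*. All data are rational numbers written in binary. We study feasibility, so our lower bounds hold for any travel costs.

We first record two upper bounds, both obtained by standard arguments in Appendix A.

**Proposition 1.** *Feasibility of the CIRP is in NEXP, with or without a limit on the number of stops per route. A feasible CIRP-OB instance has a feasible plan whose arrival and departure times have a common denominator with polynomially many bits. Feasibility of the CIRP-OB can be decided in space polynomial in $m$ and the input length.*

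Our main results are the following.

**Theorem 1.** *There is a constant $n$ such that feasibility of the CIRP-OB with $n$ customers is NEXP-complete under polynomial time many-one reductions. This holds even if $C_i\ge Q$ for all customers.*

**Theorem 2.** *There is a constant $n$ such that feasibility of the CIRP with one vehicle and $n$ customers is NEXP-complete under the same reductions. This holds even if travel times are distances in a tree and $C_i=Q$ for all customers. It holds both when routes have at most two stops and when they are unrestricted.*

By Proposition 1, the fleet in Theorem 1 cannot be polynomially bounded, and the second stop in Theorem 2 cannot be removed, unless PSPACE = NEXP.

In all constructions $Q=1$. The next lemma is a version of the visit intervals of Lagos et al. (2022, Proposition 7).

**Lemma 1.** *Let $\ell,q>0$ and $\omega\ge0$, let $\eta$ be a positive integer, and suppose that $d=H-\eta q$ satisfies $0<d\le q+\omega$. Consider a customer served only by trips, with*
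$$\tau=\ell/2,\qquad u=1/q,\qquad I^0=d/q,\qquad C=1+\omega/q .$$
*It needs at least $\eta$ trips. For $k=0,\dots,\eta-1$, define the window*
$$[\,d+kq-\ell/2-\omega,\;\; d+kq-\ell/2\,].$$

*(a) If a feasible plan makes exactly $\eta$ trips to this customer, then trip $k$ occupies its vehicle throughout $[s,s+\ell]$ for some $s$ in window $k$.*

*(b) Full-load trips without waiting, one starting in each window, keep the inventory in $[0,C]$.*

*Proof.* The customer needs $uH-I^0=\eta$ units, so with $\eta$ trips every load is full. Let visit $k$ last from $v$ to $v'$. Nonnegative inventory at $v$ gives $v\le d+kq$. The capacity at $v'$ gives $v'\ge d+kq-\omega$. Thus $[v,v']$ meets $[d+kq-\omega,d+kq]$, which proves (a).

In (b), at least $(t-d)/q$ loads have arrived before any time $t\le H$. Once deliveries have begun, at most $1+(t-d+\omega)/q$ have arrived by time $t$. These are the two inventory bounds. □

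## 4 A Periodic Satisfiability Problem

We use the following result.

**Tiling Theorem** (Gottesman and Irani 2013). *There are a fixed finite set of tiles, fixed lists of permitted horizontal and vertical neighbors, and a fixed corner tile for which the following problem is NEXP-complete. Given $W$ in binary, can the $W\times W$ square be tiled with the corner tile in all four corners?*

Assume $W\ge2$. We write the rows of the square one after another, so that neighboring cells are $1$ or $W$ apart.

An *assignment* gives truth values to a fixed finite set of variables at each index $j\in\mathbb Z$. A *periodic formula* is a finite set of clauses in which each literal has a *lag* of $0$, $1$ or $W$. The formula holds at $j$ if all its clauses are true when a literal of lag $a$ is evaluated at index $j-a$.

**Lemma 2.** *There are a fixed periodic formula $\Phi$ and seven distinguished literals with the following properties. Among the clauses and the distinguished literals, each variable occurs at most twice positively and at most once negatively. Given $W$ and an integer $j_0$, one can compute in polynomial time indices $j_1,\dots,j_7\in[j_0-1,j_0+W^2)$. Call an assignment anchored if the $k$th distinguished literal is true at $j_k$ for every $k$. Then:*

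*(a) If the square can be tiled, some anchored assignment satisfies $\Phi$ at every $j\in\mathbb Z$.*

*(b) If an anchored assignment satisfies $\Phi$ at every $j\in[j_0-2W,j_0+W^2)$, the square can be tiled.*

The proof is in Appendix A.

## 5 Time Indexed Model

In this section time is discrete, and *slot* $t$ is the interval $[t,t+1)$. *Site* $s$ consists of four slots: the *first slot* $4s$, the *second slot* $4s+1$, the *valley* $4s+2$ and the *peak* $4s+3$.

Let $\nu$ be a constant, to be chosen in Section 5.2. Put
$$g=4\nu+1,\qquad q=4g,\qquad D=gW+\nu,\qquad p=4D+1=g(4W+1).$$
*Block* $j$ consists of the sites $gj,\dots,gj+g-1$, so it lasts $q$ time units. The *position* of a site is its index modulo $g$. We apply Lemma 2 with $j_0=p^2$, and put
$$J=j_0+W^2,\qquad T=qJ .$$

### 5.1 Vehicles in Transit as a Memory

Consider a distant customer whose trips have length $p$, and whose trip $k$ must start by time $k$, for $k=0,1,\dots$. Trips may start arbitrarily early, but not before time $0$. Suppose that $p-e(t)$ vehicles are available to this customer in slot $t$.

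Writing $S(t)$ for the number of trips started by time $t$, we call the integer sequence $e$ *admissible* if there is a nondecreasing integer function $S$, zero at negative times, with
$$S(t)\ge t+1,\qquad S(t)-S(t-p)\le p-e(t)\qquad(0\le t<T). \tag{1}$$

**Lemma 3.** *(a) Suppose that, on $[q,T)$, the sequence $e$ equals $1$ at peaks and $-1$ at valleys, and equals $0$ at first slots in position $\nu$ and second slots in position $2\nu$. If $e$ is admissible, then for $p^2+p\le t<T$,*
$$e(t)\le0\ \text{ if $t$ is a first slot},\qquad e(t-p)+e(t)\le0\ \text{ if $t$ is a second slot}. \tag{2}$$

*(b) Suppose that, on $[0,T)$, we have $e\le1$ at peaks and second slots, $e\le-1$ at valleys, and $e\le0$ at first slots. Suppose also that $e(t-p)\le-1$ whenever $t\ge p$ is a second slot with $e(t)=1$. Then $e$ is admissible, and $S$ can be chosen with $S(T-1)=T$.*

*Proof.* Let $A(t)=S(t)-t-1$ be the number of trips by which the fleet is ahead of its deadlines. Then $A(t)=-t-1$ for $t<0$. Conditions (1) and the monotonicity of $S$ become
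$$0\le A(t)\le A(t-p)-e(t)\quad(0\le t<T),\qquad A(t-1)\le A(t)+1 . \tag{3}$$

(a) Call a peak $t\ge-1$ *tight* if $A(t)=0$. The peak $-1$ is tight. Tightness propagates in two ways, as long as the times stay below $T$. All values of $e$ used here are at times at least $p-2\ge q$.

First, if $t$ is tight, then $t+4D=t+p-1$ is a peak, and
$$A(t+p-1)\le A(t-1)-1\le A(t)=0 .$$
So $t+4D$ is tight.

Second, suppose that $t=4\beta p-1$ is tight, where $\beta\ge0$ is an integer. Since $g$ divides $p$ and $D\equiv\nu\pmod g$, the slots $t+p$, $t+2p$, $t+3p$ and $t+4p$ are a first slot in position $\nu$, a second slot in position $2\nu$, a valley and a peak. Their values of $e$ sum to zero. By (3), $t+4p$ is tight.

Hence every peak $4(\beta p+\alpha D)-1<T$ with integers $\alpha,\beta\ge0$ is tight. Since $p$ and $D$ are coprime, every integer at least $pD$ has the form $\beta p+\alpha D$. Thus all peaks in $[p^2-p-1,T)$ are tight.

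Now let $p^2+p\le t<T$. If $t$ is a first slot, then $t-p$ is a tight peak, so $0\le A(t)\le-e(t)$. If $t$ is a second slot, then $t-2p$ is a tight peak, so $0\le A(t)\le-e(t-p)-e(t)$.

(b) For $t\ge0$, let $A(t)=1$ at valleys and at first slots with $e(t)<0$, and let $A(t)=0$ otherwise. The last condition in (3) holds.

At first slots and valleys, $A(t)\le-e(t)$. At peaks and second slots, $A(t)=0$, and we need only check that $e(t)=1$ implies $A(t-p)\ge1$. If $t\ge p$, then $t-p$ is a valley or a first slot with negative $e$, as required. If $t<p$, then $t\le p-2$, because $p-1$ is a first slot, and $A(t-p)=p-t-1\ge1$. Finally, $T-1$ is a peak, so $S(T-1)=T$. □

### 5.2 Incorporating the Clauses into the Model

A *job* $(r,w,\ell)$ covers $\ell$ consecutive slots, starting at a time chosen from $\{r,\dots,r+w\}$. A slot is *optional* for the job if some choices cover it and others do not. We now define jobs, together with a *capacity* $\kappa(t)$ for each slot. Everything is repeated in every block, except for seven marker jobs.

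Reserve two sites for each variable. Reserve one site for each clause, each distinguished literal and each occurrence of lag $W$. Choose $\nu$ so that these sites have distinct positions in $\{1,\dots,\nu-1\}$.

**Variables.** A variable with positions $\sigma<\sigma'$ has the job $(4\sigma,2,4(\sigma'-\sigma))$, with time measured from the start of the block. Its optional slots are the first and second slots of the two sites. Each has capacity $1$. We regard the variable as false if its job takes the earliest start, and as true otherwise.

Each occurrence of the variable receives its own *port*. Positive occurrences use the first and second slots in position $\sigma$. The negative occurrence uses the first slot in position $\sigma'$. If the variable job leaves a port uncovered, the corresponding literal is true. If the job takes its earliest or its latest start, the converse also holds.

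**Clauses.** The *clause slot* of a clause with $k$ literals is the first slot of its site, and has capacity $k-1$. Each distinguished literal is treated as a clause of one literal with lag $0$, except that its clause slot has capacity $1$. For the $k$th distinguished literal, a fixed *marker* job of length one covers this slot in block $j_k$ only.

**Wires.** A *wire* between slots $\alpha<\beta$ is the job $(\alpha,1,\beta-\alpha)$. It covers exactly one of its two ends $\alpha$ and $\beta$, which are its only optional slots.

For an occurrence of lag $a\in\{0,1\}$, one wire joins its port in block $j-a$ to its clause slot in block $j$.

For an occurrence of lag $W$, let $\sigma$ be its reserved position. The first slot in position $\sigma$ is its *write slot*, with capacity $1$. The second slot in position $\sigma+\nu$ is its *read slot*, with capacity $0$. One wire joins the port to the write slot in block $j-W$. Another joins the read slot to the clause slot in block $j$. This read slot comes exactly $p$ time units after this write slot.

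**Ballast.** Give peaks capacity $-1$, valleys capacity $1$, and all remaining slots capacity $0$. Let $c(t)$ count the repeated jobs, over all blocks $j\in\mathbb Z$, that cover $t$ under every choice. Let $R=\max_t(c(t)+\kappa(t))\ge1$. Add $R-c(t)-\kappa(t)$ fixed jobs of length one in each slot $t$.

A job belongs to the block in which it starts. The copies of one repeated job form a *task*. The tasks and the number $R$ do not depend on $W$. All optional slots lie in the first half of a block, and no job extends beyond the next block. Therefore the job of each task in block $0$ satisfies
$$w\le2,\qquad \ell\le 3q/2,\qquad r+\ell/2\le q . \tag{4}$$

Keep only the jobs of blocks $0,\dots,J-1$. Given their start times, let $e(t)$ be the number of jobs covering $t$, minus $R$. Then
$$e(t)=\#\{\text{jobs covering $t$ optionally, and markers at $t$}\}-\kappa(t)\qquad(q\le t<T). \tag{5}$$
In block $0$ the wires from block $-1$ are missing, which can only decrease $e$.

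**Proposition 2.** *The square can be tiled if and only if the start times can be chosen so that $e$ is admissible. In that case they can be chosen so that (1) has a solution with $S(T-1)=T$.*

*Proof.* Suppose the square can be tiled, and take the assignment of Lemma 2(a). Give each variable job its earliest or latest start, according to its value. For a true literal, let its wire cover the port; if the lag is $W$, let the second wire cover the read slot. For a false literal, let each of its wires cover the opposite end.

No port, write slot or clause slot exceeds its capacity. A read slot has $e=1$ only when the write slot $p$ units earlier is uncovered by its wire. That write slot then has $e\le-1$, if it is at a nonnegative time. Lemma 3(b) applies.

Conversely, suppose $e$ is admissible. By (5), the hypotheses of Lemma 3(a) hold. Since $q(j_0-3W)\ge p^2+p$, conditions (2) hold in all blocks from $j_0-3W$ on.

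In these blocks, no first slot exceeds its capacity. Neither does a port that is a second slot. Indeed, the slot $p$ units before such a port is a first slot with position in $\{3\nu+2,\dots,4\nu\}$, where $e=0$. Finally, (2) shows that a write slot and its read slot cannot both be covered by their wires.

Consider a clause in a block $j\in[j_0-2W,J)$. By its capacity, one of its wires does not cover the clause slot. If the lag is $0$ or $1$, that wire covers its port. If the lag is $W$, it covers the read slot, so the other wire of that occurrence avoids the write slot and covers the port. In both cases the variable job leaves the port uncovered, and the literal is true.

The same argument applies to each distinguished literal in the block containing its marker. Lemma 2(b) now gives a tiling. □

## 6 From the Time Indexed Model to the CIRP-OB

Two obstacles remain. Lemma 1 requires every customer to run out exactly at time $H$, which is incompatible with tasks that have a common period and different offsets. It also requires the number of trips to be minimal.

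We resolve the first by perturbing the periods and taking a much longer horizon. The perturbation is negligible before time $T$, and spare vehicles absorb it afterwards. We resolve the second by adding a customer that uses up almost all idle time.

### 6.1 The Instance

Let $B$ be twice the number of tasks. Add $B$ *blocking jobs* $(0,0,T)$, and put
$$m=p+R+B,\qquad H=BT^2,\qquad \delta=1/8 .$$

**Job customers.** Create one customer for each task, each marker and each blocking job. Let $(r,w,\ell)$ be its first or only job, and set
$$d=r+w+\delta+\ell/2,\qquad \omega=w+2\delta .$$
For a task let $\eta=\lfloor(H-d)/q\rfloor$, and otherwise let $\eta=1$. Use Lemma 1 with period $\tilde q=(H-d)/\eta$. The condition $d\le\tilde q+\omega$ follows from (4) and $\tilde q\ge q$ for tasks, and from $d\le H/2$ for the others. Window $k$ is
$$[\,r+k\tilde q-\delta,\;\; r+k\tilde q+w+\delta\,]. \tag{6}$$
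For a task, $0\le\tilde q-q<q/\eta$ and $\eta\ge8T$. Hence
$$0\le k(\tilde q-q)\le\delta\qquad(0\le k<J). \tag{7}$$

**The distant customer.** This customer has $\tau=p/2$, $u=1$ and $I^0=p/2+\delta$. It needs $\eta=\lceil H-I^0\rceil$ trips. Its capacity is $I^0+\eta$.

**The nearby customer.** With sums taken over all customers defined so far, put
$$\Omega=mH-\sum_i2\tau_i\eta_i,\qquad \Gamma=m+\sum_i\eta_i,\qquad \varepsilon=\frac1{4\Gamma}.$$
The distant customer contributes at most $pH$ to the first sum, the tasks at most $BH$, and the others at most $(B+7)T$. Thus $\Omega\ge RH-(B+7)T\ge1$.

Let $\eta^*=\lceil(\Omega-\tfrac12)/\varepsilon\rceil$. The nearby customer has
$$\tau=\varepsilon/2,\qquad u=2\eta^*/\varepsilon,\qquad I^0=u(H-\varepsilon/2),\qquad C=I^0+\eta^* .$$
It needs $\eta^*$ loads. Any $\eta^*$ full-load trips within the horizon keep its inventory within bounds.

The number of customers does not depend on $W$, and every capacity is at least $1$. The instance can be computed in time polynomial in $\log W$.

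### 6.2 Proof of Theorem 1

Membership in NEXP is part of Proposition 1. We show that the instance is feasible exactly when the square can be tiled.

*From a plan to a tiling.* The fleet has $mH$ time units in total. The nearby customer uses at least $\Omega-\frac12$ of them, and every other trip has length at least $1$. So every other customer receives exactly $\eta_i$ trips.

By Lemma 1(a), each trip to a job customer contains an interval $[s,s+\ell]$ with $s$ in its window (6). Trip $k$ to the distant customer arrives by time $I^0+k$. It therefore contains an interval $[s,s+p]$ with $0\le s\le k+\delta$.

Replace each such $s$ by $\lfloor s+\frac12\rfloor$. All the lengths are integers, so the intervals of one vehicle still have disjoint interiors. By (6) and (7), every job of Section 5 now has a permitted integer start. The blocking jobs cover $[0,T)$, and trip $k$ to the distant customer starts in $[0,k]$.

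Let $S(t)$ count the rounded starts of distant trips up to time $t$. For $0\le t<T$ we have $S(t)\ge t+1$ and
$$S(t)-S(t-p)+(R+e(t))+B\le m .$$
Hence $e$ is admissible, and Proposition 2 gives a tiling.

*From a tiling to a plan.* Take the start times and the function $S$ given by Proposition 2. They schedule the jobs of blocks $0,\dots,J-1$ and the first $T$ distant trips. Start the blocking jobs at time $0$. Schedule the remaining trips as follows:

- job $k\ge J$ of a task starts at $r+k\tilde q$;
- distant trip $k\ge T$ starts at $T+(k-T)p/(p+1)$.

All loads are full and no vehicle waits at a customer.

None of the additional trips starts before $T$. By (1), at most $m$ trips are in progress at any time before $T$. From time $T$ on, the markers and blocking jobs have ended. Each task has at most two trips in progress, because its starts are at least $q-2$ apart and $\ell\le3q/2\le2(q-2)$.

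At most $p+1$ distant trips are in progress at any time from $T$ on. To see this, move each distant trip $k<T$ forward to start at $k$. This cannot reduce the count, and afterwards consecutive starts are at least $p/(p+1)$ apart. The total number of trips in progress is therefore at most $B+p+1\le m$.

Every trip ends by $H-\delta$. For the last trip of a task, this follows from $d+\eta\tilde q=H$ and $\ell/2\le\tilde q$. For the distant customer, it follows from $H\ge T+(p+1)^2$. Every job starts in its window, at least $\delta$ before the window closes. Distant trip $k$ starts by time $k$, while its deadline is $k+\delta$.

Intervals with overlap at most $m$ can be assigned to $m$ vehicles. Make such an assignment, and delay the whole itinerary of each vehicle by its own amount in $[0,\delta]$. Two visits to one customer coincide only if the delays satisfy one of finitely many nontrivial linear equations, so we can choose delays that avoid all coincidences. All the inventories considered so far are within bounds.

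The vehicles now have at most $\Gamma$ idle intervals, of total length $\Omega$. In an idle interval of length $a$, place $\max\{0,\lfloor a/\varepsilon\rfloor-1\}$ consecutive trips to the nearby customer. Each group has room to shift, so coincident visits can again be avoided. The number of these trips is an integer that is at least
$$\Omega/\varepsilon-2\Gamma=(\Omega-\tfrac12)/\varepsilon .$$
Keeping $\eta^*$ of them gives a feasible plan. □

## 7 One Vehicle and Routes with Two Stops

With one vehicle, the memory must be held in the inventories. When two customers share a full load, postponing the run-out time of one advances that of the other in proportion to their usage rates. This allows exact multiplication by constants.

### 7.1 Two-Variable Systems

A *system* has finitely many variables, each taking a value in $[0,1]$ at every step $j\in\mathbb Z$. It has finitely many clauses, each a disjunction of literals
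$$y\le\gamma^2x+\beta,\qquad \gamma\in\{\tfrac23,1,\tfrac32\},\quad \beta\in[-2,2]\cap\mathbb Q . \tag{8}$$
At step $j$, each of $x$ and $y$ refers to a specified variable at step $j$ or $j+1$. A *seed* gives rational values in $[0,1]$ to all variables at the steps $|j|\le200$.

**Lemma 4.** *Fix a language in NEXP. From an input word one can compute in polynomial time a system, a seed and an integer $M$ in binary, where the system depends on the word only through its constants $\beta$. If the word is in the language, the seed extends to a solution at all steps. Otherwise, no sequence satisfies the clauses at $2M+2$ consecutive steps.*

The proof is in Appendix A. Theorem 2 follows from Proposition 1, Lemma 4 and the next result.

**Proposition 3.** *Fix a system apart from its constants $\beta$. Given these constants, a seed and $M$, one can construct in polynomial time a one-vehicle instance on a tree, with a fixed number of customers and all capacities equal to $Q$, such that:*

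*(a) if the seed extends to a solution at all steps, there is a feasible plan with at most two stops per route;*

*(b) every feasible plan, with any number of stops, yields a solution at $2M+2$ consecutive steps.*

### 7.2 The Instance

**Pairs.** For each residue $j$ modulo $200$ and each occurrence of a literal (8), create a *left pair* and a *right pair* of customers. Each pair has two *members*, a *reader* and a *gate*. Their weights $\rho\in\{4,5,6\}$ sum to $10$. The ratio of the reader's weight to the gate's is $\gamma$ in the left pair and $1/\gamma$ in the right pair. The left reader is associated with $x$, and the right reader with $y$.

Number all members $1,\dots,n'$. Let $c$ be the largest number of literals in a clause, and put
$$h=8c,\qquad \Lambda=100hn',\qquad G=30\Lambda^{n'} .$$
Each pair has its own junction, joined to the depot by an edge of length $h$. Member $i$ is joined to that junction by an edge of length $\Lambda^i/2-h$. Thus a trip to $i$ has length $\Lambda^i$, and a route to both members $i,i'$ has length $\Lambda^i+\Lambda^{i'}-2h$. Every other customer is joined directly to the depot.

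**Boxes.** With a constant $b$ specified next, put
$$K=b\bigl(2M+200(n'+4)\bigr),\quad L=2KG+2,\quad P=L+G,\quad H=KP+L/2 .$$
*Box* $t$ is the interval $[tP+L,(t+1)P]$, of length $G$. *Stage* $j$ is $[jbP,(j+1)bP]$ and contains $b$ boxes. The layout repeats every $200$ stages, that is, with period $\Pi=200bP$.

Number the pairs of each residue $1,\dots,k_0$ in the same way, and let $E=2^{k_0+4}$. In every stage, reserve one box for each variable, one for each clause, and two *mixing boxes* for each pair number. Give these boxes the indices $E,2E,\dots,b-E$ within the stage. This defines $b$.

For each stage $j$ of its residue, a member of pair $k$ has four *own boxes*:

1. Its *main box*. For a gate, this is the box of its clause in stage $j$. For a reader, it is the box of its variable in stage $j$ or $j+1$, as the literal specifies.
2. The first mixing box of pair number $k$ in stage $j+50$.
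3. Its *test box*. Starting from the main box, move forward $100$ stages. Then move forward $2^k\rho_{\rm gate}$ boxes for a reader, or backward $2^k\rho_{\rm reader}$ boxes for a gate.
4. The second mixing box of pair number $k$ in stage $j+150$.

The shifts in item 3 are distinct for distinct pair numbers or roles, and their absolute values lie in $[8,E/2)$. So all test boxes are distinct, and none is a reserved box or next to one. The weighted sum of the two shifts of a pair is zero.

**Reference layout.** Each box consists of a *head* trip, a *window* and a *tail* trip, in this order. The windows are as follows.

| Box | Contents of the window, in order |
|---|---|
| Variable | trips to its left readers, trips to its right readers, idle time $1$ |
| Clause | for each literal: idle time $2$, trip to the left gate, idle time $10+\beta/\gamma$, trip to the right gate |
| Mixing | one route to both members, idle time $10$ |
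| Test | one trip to the member, idle time $10$ |
| Next to a clause box | nothing |
| Any other | idle time $10$ |

Every window has length at most $G/10$. Its idle time is at most $15c<2h$.

The head trip has length $2G/5$, except in a test box. There, its length is chosen so that the member's trip has the same offset within the box as in its main box. The tail trip fills the rest of the box. All head and tail trips have length at least $2G/5$.

**Usage and initial inventory.** All storage capacities are $1$.

- The *clock* customer has trip length $L$, usage rate $1/P$ and initial inventory $L/(2P)$.
- Each of the $200b$ boxes of a period has its own head customer and tail customer. Each has usage rate $1/\Pi$ and first runs out at its first reference arrival time after $0$.
- The *checker* has trip length $10$ and usage rate $1/(2P+G)$, and starts full.
- Member $i$ has usage rate $u_i=3\rho_i/(5\Pi)$. Its initial inventory is defined in Section 7.3.

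A full tank lasts a member between $55$ and $84$ stages. Visits in consecutive own boxes are at most $52$ stages apart. Visits in own boxes that are two apart in its sequence are at least $98$ stages apart.

### 7.3 From a Solution to a Plan

Take any $[0,1]$-valued sequence that extends the seed. Delay the main trip of each reader by the value of its variable. Displace the main trip of its gate so that the two displacements $\xi_i,\xi_{i'}$ satisfy
$$\rho_i\xi_i+\rho_{i'}\xi_{i'}=0 . \tag{9}$$
Gate displacements lie in $[-\frac32,0]$, so no trips overlap.

Deliver a full load on each main trip and test trip. On a mixing route, give each member the amount that makes it run out exactly at its next visit. This amount is its consumption between the two surrounding single-customer visits, minus $1$. It is positive because $98>84$.

For the two members together, these consumptions sum to $3$. Indeed, $(u_i+u_{i'})\Pi/2=3$, and both the shifts and the displacements have weighted sum zero. So every mixing route also carries exactly one load. Since $52<55$, there is neither a shortage before a mixing visit nor an overflow after it.

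We call this the *intended schedule* of the members. Define their initial inventories to be their levels at time $0$ in this schedule. These levels depend only on the seed.

*Proof of Proposition 3(a).* Use the intended schedule of a solution. Serve the clock between boxes, and serve heads and tails at their reference times, always with full loads.

The space between the two gates of a literal has length
$$10+\beta/\gamma+\gamma x-y/\gamma . \tag{10}$$
This is at least $10$ exactly when the literal holds. So the checker can be filled in every box except the variable boxes and the neighbors of clause boxes. No two of these exceptions are consecutive, so its visits are at most $2P+G$ apart.

Keep the routes in $[0,KP]$. The next delivery would be made at time $H$, so the plan is feasible. □

### 7.4 From a Plan to a Solution

*Proof of Proposition 3(b).* A route that changes branches of the tree passes through the depot and can be split there. We may therefore assume that each route stays in one branch.

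*Step 1: the boxes.* The clock needs $K$ trips, and $(K+1)L>H$. By Lemma 1, the vehicle is occupied with the clock throughout $[tP,tP+L]$ for $0\le t<K$. Every other route that starts before $(K-1)P$ thus lies within a box.

A box holds at most two head or tail trips. Suppose that all boxes before box $t\le K-2$ contain their own head and tail trips. Then the head and tail customers of box $t$ run out no later than their reference arrival times in that box. Both must be served there, and the head trip must start at the beginning of the box. By induction, this holds for all $t\le K-2$.

*Step 2: the routes in each box.* We show that each member is visited in exactly its own boxes. We use downward induction on the index of the member, discarding one period at the end of the range in each step.

Suppose the claim holds for all members larger than $i$. Consider a box that is not an own box of $i$, and let $X$ be the set of larger members that own it. Its window has length at most
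$$\sum_{k\in X}\Lambda^k+2\Lambda^{i-1}+15c .$$
Visiting $X$ and $i$ takes at least $\sum_{k\in X\cup\{i\}}(\Lambda^k-2h)$, which is larger. So $i$ is visited only in its own boxes.

It cannot skip one, because a tank lasts less than $84$ stages. This includes its first own box, since its initial inventory is what remains from an intended visit in the preceding own box.

The claim therefore holds through stage $2M+700$. In this range, each box contains exactly the routes to members listed in the reference layout. Any additional route to a member would add at least $2h$ to the travel time, which exceeds the idle time available.

*Step 3: the loads.* Consider the two test visits of a pair that follow one of its mixing visits. Neither is earlier than its reference time, because the head trip comes first. In the intended schedule, both members are empty at those times although every earlier route was full. By Step 2, the actual plan has the same number of earlier routes to this pair. All of them must therefore be full too.

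Now consider a pair and a stage $j\in[199,2M+202]$ of its residue. By the later test visits, all its routes through these main trips are full. Each main trip puts one unit into a tank of size one. As in Lemma 1, the visit contains the time $d_i$ at which the member would otherwise run out. So the trip occupies $[d_i-\tau_i,d_i+\tau_i]$.

Let $\xi_i$ be the displacement of this interval from the reference layout. The quantity $u_id_i+u_{i'}d_{i'}$ equals the pair's initial inventory plus its deliveries through the preceding mixing visit. This is the same as in the intended schedule. Hence (9) holds.

*Step 4: the order within a box.* Every displacement is at least $-G/10$. If a tail trip preceded the main trip of $i$ in its box, we would have $\xi_i\ge3G/10$, contradicting (9). Therefore
$$\xi_i=\sum_k a_k\Lambda^k+\theta_i,\qquad a_k\in\{-1,0,1\},\quad|\theta_i|\le15c .$$
The sum is over the other members of the same main box, and $a_k\ne0$ exactly when the order of $k$ and $i$ differs from the reference order.

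The main boxes of a reader and its gate have no member in common. If some coefficient in either sum were nonzero, the term with the highest power of $\Lambda$ in (9) would exceed all other terms combined. So the main trips appear in the reference order.

*Step 5: the clauses.* In each variable box of stages $200,\dots,2M+202$, the displacements lie in $[0,1]$ and are nondecreasing in the order of the trips. Give the variable any value in $[0,1]$ that is at least the displacement of every left reader and at most that of every right reader.

Consider a clause box in a stage from $200$ to $2M+201$. Its two neighbors have no room for the checker. Missing all three boxes would leave the checker unserved for at least $4P-G>2P+G$ time units. So the checker is visited in the clause box.

By (9), all gate displacements lie in $[-\frac32,0]$. Every free interval in the box has length at most $\frac72$, except those between the two gates of a literal. Hence (10) is at least $10$ for some literal, with $x$ and $y$ replaced by the displacements $\hat x$ and $\hat y$ of its readers. It follows that
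$$y\le\hat y\le\gamma^2\hat x+\beta\le\gamma^2x+\beta .$$
Every clause thus holds at $2M+2$ consecutive steps. □

## 8 Consequences for Exact Algorithms

By *pseudo-polynomial* we mean polynomial in the input length and in the largest numerator or denominator of the data.

**Corollary 1.** *For each of the problems in Theorems 1 and 2:*

*(a) Feasibility is not in NP. No polynomial time procedure decides it, or produces a mixed integer linear program that is feasible exactly when the instance is.*

*(b) No exact algorithm uses polynomial space, unless PSPACE = NEXP.*

*(c) No exact algorithm runs in pseudo-polynomial time, unless EXP = NEXP.*

*(d) Infeasible instances do not all have certificates verifiable in pseudo-polynomial time, unless NEXP = coNEXP.*

*Proof.* The nondeterministic time hierarchy theorem gives NP ≠ NEXP (Seiferas et al. 1978), and mixed integer linear feasibility is in NP. This proves (a). Part (b) follows from completeness. So do (c) and (d), because pseudo-polynomial time is at most exponential time. □

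Part (b) applies to any DDD algorithm whose networks, integer programs and other working data stay of polynomial size, however many iterations it performs. Part (d) limits what valid inequalities can achieve. Unless NEXP = coNEXP, a linear program of pseudo-polynomial size, with constraints whose validity can be checked in pseudo-polynomial time, cannot always prove that a fleet is too small.

For out-and-back routes, Proposition 1 gives a sufficient discretization whose step has polynomially many bits. A second stop destroys this property.

**Corollary 2.** *For each $M\ge400$ there is a one-vehicle instance with a fixed number of customers and input length $O(\log M)$ that is feasible with two stops per route. In every feasible plan, some route leaves the depot at a time with fractional part $(4/9)^M$. Thus a grid $\frac1k\mathbb Z$ containing the departure times of a feasible plan has $k\ge9^M$.*

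*Proof.* Let primes denote values at the next step. Use the system requiring, at each step, either
$$z'=z+1/M,\quad y'=\tfrac49y\qquad\text{or}\qquad z=1,\quad z'=0,\quad y'=1 .$$
It is put in the form (8) as in the proof of Lemma 4. Take the seed from the periodic solution with $z=0$ and $y=1$ at step $-200$, and apply Proposition 3.

Any solution on $2M+2$ steps uses the second alternative at least twice. Immediately before the second use, $y=(4/9)^M$.

In Step 5, we may choose this value of $y$ anywhere between the displacements of the last left reader and the first right reader, keeping all other values fixed. Both displacements must therefore equal $(4/9)^M$. The intervals occupied by these two trips are then adjacent, and their reference start times are integers. The second trip starts at an integer plus $(4/9)^M$. □

## 9 Discussion and Future Research

Restricting the CIRP to out-and-back routes does not lower its worst-case complexity class. Neither does restricting it to one vehicle. Imposing both restrictions places it in PSPACE. The two reductions identify two separate sources of difficulty: the return times of a large fleet, and the exact division of a load between two tanks.

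These are worst-case results, and they are consistent with the good computational performance reported by Lagos et al. (2022). Our instances have exponentially many visits and widely different travel times. When the number of visits is polynomially bounded, the proof of Proposition 1 places feasibility in NP. The number of customers is constant but large, and we have not tried to minimize it.

The reductions also depend on tight resources. They do not exclude efficient algorithms that may use slightly faster vehicles or a slightly larger fleet. It would be interesting to know whether Theorem 1 remains true when the ratio between the longest and shortest travel times is bounded, or when every tank starts full.

## Appendix A - Mathematical Proofs

*Proof of Proposition 1.* A plan has at most $V=\lceil mH/\tau_{\min}\rceil$ visits, where $\tau_{\min}$ is the smallest travel time. Guess the routes of each vehicle and the order of visits at each customer. What remains is a linear program similar to the feasibility check of Lagos et al. (2022).

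For visit $k\ge1$ to customer $i$, let $v_k$ and $w_k$ be its arrival and departure times. Let $d_k$ be the time at which the product supplied through that visit runs out, with $d_0=I_i^0/u_i$. The conditions at this customer are
$$v_k\le w_k<v_{k+1},\qquad v_k\le d_{k-1}\le d_k\le w_k+C_i/u_i,\qquad d_{\rm last}\ge H .$$
These are also sufficient. During a visit, the vehicle delivers as much of the assigned quantity as fits on arrival, every $C_i/u_i$ time units thereafter, and on departure.

Add the travel time and horizon constraints. Require the quantities $u_i(d_k-d_{k-1})$ on each route to sum to at most $Q$. The strict inequalities are handled by maximizing a common gap. The program has exponential size, which proves membership in NEXP.

For out-and-back routes we use a digitization argument, in the spirit of Henzinger et al. (1992). Scale time so that $H$ and all $\tau_i$, $Q/u_i$, $C_i/u_i$ and $I_i^0/u_i$ are integers. Every constraint is now a difference constraint with an integer constant.

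If the system is feasible, every cycle of its constraint graph has nonnegative weight, and every cycle containing a strict inequality has weight at least $1$. A simple cycle contains at most $V$ strict inequalities. Requiring a gap of $1/V$ in each of them therefore creates no negative cycle. Shortest path distances give a solution in multiples of $1/V$.

A nondeterministic algorithm can sweep this grid while storing only the current time, the run-out times and the current trip of each vehicle. Savitch's theorem gives the stated space bound. □

*Proof of Lemma 2.* Cell $(x,y)$, where $0\le x,y<W$, has index $j_0+x+yW$. Use a variable $X^\theta$ for each tile $\theta$. Use three more variables: $Z$ for "the square has started", $Y$ for "the square has ended", and $F$ for "first column". Take the following conditions:

1. $Z_{j-1}\Rightarrow Z_j$ and $Y_{j-1}\Rightarrow Y_j$.
2. $F_j\wedge Z_{j-1}\Rightarrow Z_{j-W}$ and $F_j\wedge Z_{j-1}\Rightarrow F_{j-W}$.
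3. $Z_j\wedge\neg Y_j\Rightarrow\bigvee_\theta X_j^\theta$.
4. $X_{j-1}^\theta\wedge X_j^{\theta'}\Rightarrow F_j$ for each forbidden horizontal pair $(\theta,\theta')$.
5. $\neg X_{j-W}^\theta\vee\neg X_j^{\theta'}$ for each forbidden vertical pair $(\theta,\theta')$.

The distinguished literals require $\neg Z$ at $j_0-1$, $Z$ at $j_0$, $\neg Y$ at $j_0+W^2-1$, and the corner tile at the four corners.

Given a tiling, make $Z_j$ true for $j\ge j_0$ and $Y_j$ true for $j\ge j_0+W^2$. Make $F_j$ true when $j\ge j_0$ and $j\equiv j_0\pmod W$. Assign the tile variables from the tiling, and make all other values false. This proves (a).

Conversely, suppose an anchored assignment satisfies the conditions on $[j_0-W,j_0+W^2)$. On this range, condition 1 shows that $Y$ is false and that $Z_j$ is true exactly for $j\ge j_0$. By condition 2, $F_j$ can be true inside the square only when $j\equiv j_0\pmod W$. By condition 3, each cell has a true tile variable. Choose one in each cell, taking the corner tile at the corners. Conditions 4 and 5 show that this is a tiling.

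To bound the occurrences, use the standard device of Tovey (1984). Replace the occurrences of a repeated variable by distinct copies, joined in a cycle of implications of lag $0$. Each copy occurs once with each sign in the cycle, and once elsewhere. If that third occurrence is negative, replace the copy by its negation throughout. If the new formula holds on $[j_0-2W,j_0+W^2)$, the copies agree there, and the original conditions hold on $[j_0-W,j_0+W^2)$. This proves (b). □

*Proof of Lemma 4.* Take a nondeterministic one-tape machine for the language, with tape alphabet $\{0,1\}$, blank symbol $0$, and suitably encoded input. Choose $M$, with polynomially many bits, so that an accepted input has an accepting computation of at most $M-400$ moves.

Encode a half-tape $a_0a_1\dots$ by $\frac59\sum_{k\ge0}(\frac49)^ka_k$. The code is at most $\frac49$ if $a_0=0$, and at least $\frac59$ if $a_0=1$. Let $x$ encode the tape to the left of the head, and let $y$ encode the scanned cell and the tape to its right. Further variables hold the state, coded by finitely many numbers in $[0,1]$, and a counter $z$. A variable $o$ with the clause $o\le\frac49o$ equals zero, so comparisons with constants have the form (8).

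Suppose the machine reads $a$ and writes $a^*$, and the symbol to the left of the head is $c$. With primes denoting the next step, a right move is
$$x'=\tfrac49x+\tfrac59a^*,\qquad y'=\tfrac94y-\tfrac54a ,$$
and a left move is
$$x'=\tfrac94x-\tfrac54c,\qquad y'=\tfrac49y+\tfrac{20}{81}(a^*-a)+\tfrac59c .$$
Each move also tests the symbols, and tests and updates the state. Allow a *pause*, which leaves the configuration unchanged. Moves and pauses require $z'=z+1/M$. Finally, allow a *restart* from an accepting state, which sets the next configuration to the initial one and requires $z'=0$.

Each alternative is a conjunction of literals of the form (8). There is a fixed number of alternatives, so distributing their disjunction gives a fixed set of clauses. Only the code of the initial tape and the constant $1/M$ depend on the input.

For the seed, take the initial configuration with $z=0$ at step $-200$, followed by $400$ pauses. If the input is accepted, this extends to a periodic solution.

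Conversely, since $z\in[0,1]$, any $M+1$ consecutive steps contain a restart. A solution on $2M+2$ steps therefore contains two. Between them it follows a computation from the initial configuration to an accepting state. □
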